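\documentclass[a4paper]{elsarticle}
\usepackage[top=0.75in,bottom=0.75in,left=1.0in,right=1.0in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand\norm[1]{\lVert#1\rVert}
\newcommand\jb[1]{\langle#1\rangle}
\newcommand\R{\mathbb{R}}
\newcommand\cJ{\mathcal{J}}
\newcommand\cE{\mathcal{E}}

\begin{document}

\begin{frontmatter}
\title{Exact Tracking without a Relative Degree: Sharp Damping Thresholds and the Swiveling Biplane-Quadrotor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper extends stable inversion to smooth nonlinear systems that have no relative degree at their operating points. Near such a point, up to some number $d$ of zeros escape to infinity. Suppose that the internal dynamics is one scalar equation, of any order, with no imaginary zeros at rest. We prove that every sufficiently slow reference, known in advance and confined to a compact set of rest outputs, can be tracked exactly with bounded internal motion, provided the damping ratio $|\operatorname{Re}s|/|s|$ of the escaping zeros is bounded away from and above a threshold. No condition is needed for $d=1$. The threshold is $0$ for $d=2$, $1/2$ for $d=3$ and $1/\sqrt2$ for $d\ge4$, and each value is sharp. For square multi-input systems with at most one escaping zero, the absence of imaginary zeros in the linearization suffices for exact tracking of small references. Finally, for the rigid-body model of the swiveling biplane-quadrotor with $|J_{zz}-J_{yy}|<J_{xx}$, all small smooth position and heading references can be tracked exactly near hover if and only if $J_{yy}=J_{zz}$.
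\end{abstract}
\end{frontmatter}

\section{Introduction}

A tracking controller for an underactuated vehicle usually starts from a bounded motion of the model that produces the desired output. Finding this motion is the problem of stable inversion. Its standard solution differentiates the output until the input appears and then solves for the input. The coefficient of the input must be invertible, that is, the system must have a relative degree. For many mechanical systems this coefficient vanishes at rest, where the system is meant to operate.

Devasia et al.\ \cite{devasia} and Hunt and Meyer \cite{hunt} solved the problem for small references when the relative degree exists and the zero dynamics is hyperbolic. Hirschorn and Davis \cite{hirschorn} studied the continuation of outputs through singular points. Hauser et al.\ \cite{hauser} obtained approximate tracking for the ball and beam by deleting the terms that cause the singularity. Tomlin and Sastry \cite{tomlin} switch between exact and approximate control laws. Borisevich \cite{borisevich} recently obtained bounded inputs and approximate tracking through transversal singularities of minimum phase systems. In the negative direction, Grizzle et al.\ \cite{grizzle} showed that an analytic single-input plant must have a relative degree if an analytic compensator is to track an open set of references containing zero. Their theorem does not exclude an inverse that uses the future of the reference.

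The closest analytical work concerns degenerate differential equations. Moser \cite{moser} treated nonlinear positive symmetric systems of first order, and Kohn and Nirenberg \cite{kohn} treated degenerate elliptic-parabolic equations of second order. Rabinowitz \cite{rabinowitz} and Kato \cite{kato} solved periodic problems in which a small nonlinear term has one more derivative than the linear part. In the terminology used below, these works contain the mechanism for one escaping zero and for two real escaping zeros. The present paper allows any number of escaping zeros, real or complex.

\subsection{Motivation}
Raj et al.\ \cite{raj} introduced the swiveling biplane-quadrotor, whose two wings turn freely about a connecting rod. Its inertia depends on the swivel angle unless two wing inertias $J_{yy}$ and $J_{zz}$ agree. They observed that this dependence makes dynamic feedback linearization singular at zero swivel. They therefore designed their attitude controller for a model with constant inertia, with a view to translational control similar to that of a quadrotor.

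This raises a question that is not specific to the vehicle. When is such a singularity only an obstacle to the design method, and when does it make exact tracking impossible? Both cases occur, even among systems with the same linearization. What separates them in our results is the direction in which zeros go to infinity as the system approaches rest.

\subsection{Contribution}
The main result, Theorem \ref{thm:main}, gives existence, local uniqueness and Lipschitz dependence of the inverse for scalar internal equations of any order and slow references. It assumes that there are no imaginary zeros at rest and that the limiting damping ratio of the escaping zeros exceeds $0$, $1/2$ or $1/\sqrt2$, according to their number. Theorem \ref{thm:sharp} shows that bounded exact tracking can fail at each of these values. Theorem \ref{thm:mimo} treats small references for square multi-input systems with at most one escaping zero. Theorem \ref{thm:vehicle} decides position and heading tracking near hover for the swiveling vehicle, under the strict triangle inequality $|J_{zz}-J_{yy}|<J_{xx}$. All the positive results use the whole reference, including its future.

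Sec.\ \ref{sec:model} introduces the internal dynamics and its zeros. The inverse is constructed in Sec.\ \ref{sec:inverse}, and the thresholds are shown to be sharp in Sec.\ \ref{sec:sharp}. The vehicle is treated in Sec.\ \ref{sec:vehicle}.

\section{Internal Dynamics}\label{sec:model}

Smooth means $C^\infty$. We write $D=d/dt$ and $\jb\omega=(1+\omega^2)^{1/2}$. For an integer $\sigma\ge0$, $\norm{\cdot}_\sigma$ is the supremum on $\R$ of the derivatives up to order $\sigma$. For non-integer $\sigma>0$ it is the usual H\"older norm. The constants $c,C>0$ may change from line to line.

\subsection{Internal equation}
Once the output $y(t)\in\R^m$ is prescribed, the remaining variables $z$ satisfy an \emph{internal equation}
\begin{equation}\label{eq:int}
\Phi\big(z,\dot z,\dots,z^{(n)},y,\dot y,\dots,y^{(\ell)}\big)=0,\qquad n\ge1,
\end{equation}
where $\Phi$ is real and smooth and has as many components as $z$. The state and input are smooth functions of finitely many derivatives of $(z,y)$. We do not assume that \eqref{eq:int} can be solved for $z^{(n)}$, or even that $z^{(n)}$ occurs in it. Two large classes have scalar $z$.
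\begin{enumerate}
\item For a mechanical system with one degree of underactuation and configuration coordinates $(y,z)$, \eqref{eq:int} is the unactuated equation of motion.
\item Consider a single-input single-output system $\dot x=f(x,u)$, $y=h(x)$, $x\in\R^{n_x}$, near an equilibrium with observable linearization. Differentiation gives $y^{(j)}=h_j(x,u,\dot u,\dots)$. The relations with $j<n_x$ can be solved for $x$, and the one with $j=n_x$ becomes \eqref{eq:int} with $z=u$. Conversely, these relations imply $\partial_xh_j\,(\dot x-f)=0$ for $j<n_x$, and hence $\dot x=f$.
\end{enumerate}

Let $p$ denote the list of arguments of $\Phi$. Fix a compact set $Y\subset\R^m$ and a function $z_*$, smooth near $Y$, such that $\Phi$ vanishes on the set of \emph{rest points}
\[
\cE=\{(z_*(y),0,\dots,0,y,0,\dots,0):y\in Y\}.
\]

\subsection{Escaping zeros}
Linearizing \eqref{eq:int} in $z$ and freezing the coefficients at $p$ gives
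\begin{equation}
N(p,s)=\sum_{j=0}^n\frac{\partial\Phi}{\partial z^{(j)}}(p)\,s^j .
\end{equation}
Let $z$ be scalar. The roots of $N(p,\cdot)$ are the \emph{zeros} at $p$. At a rest point they describe the zero dynamics of the linearized plant. For $p_0\in\cE$ with $N(p_0,\cdot)\not\equiv0$, define
\begin{equation}
d(p_0)=n-\deg N(p_0,\cdot),\qquad
\zeta(p_0)=\liminf_{\substack{p\to p_0,\ |s|\to\infty\\ N(p,s)=0}}\frac{|\operatorname{Re}s|}{|s|},
\end{equation}
with $\zeta(p_0)=1$ if there are no such sequences. At most $d(p_0)$ zeros escape to infinity as $p\to p_0$. We call $|\operatorname{Re}s|/|s|$ the \emph{damping ratio} of $s$. It is unsigned, so zeros in both half-planes are allowed. The thresholds are
\begin{equation}
\zeta_0=\zeta_1=\zeta_2=0,\qquad \zeta_3=\tfrac12,\qquad \zeta_d=\tfrac1{\sqrt2}\quad(d\ge4).
\end{equation}

\begin{remark}\label{rem:one}
Non-real zeros occur in conjugate pairs, so a single escaping zero is real. Thus $d(p_0)\le1$ implies $\zeta(p_0)=1$.
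\end{remark}

\section{Exact Tracking}\label{sec:inverse}

We first convert the damping condition into a frequency domain estimate. This yields an a priori bound for the nonlinear equation, from which existence and uniqueness follow.

\subsection{Reference trajectories}
We call \eqref{eq:int} \emph{stably invertible over $Y$} if there is $\eta_0>0$ such that, for every integer $k\ge5n+1$, there are an integer $r$ and constants $\varepsilon,C>0$ with the following properties.
\begin{enumerate}
\item For every smooth $y:\R\to Y$ with $\norm{\dot y}_r\le\varepsilon$, \eqref{eq:int} has a solution on $\R$ with $\norm{z-z_*(y)}_k\le C\norm{\dot y}_r$.
\item It is the only solution with $\norm{z-z_*(y)}_{5n+1}\le\eta_0$.
\item The solutions for two such references satisfy $\norm{z-\tilde z}_{4n}\le C\norm{y-\tilde y}_r$.
\end{enumerate}
The reference may range over all of $Y$. Nothing is assumed about how often, or how transversally, the motion meets the singular set.

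\subsection{Frequency domain estimate}
For scalar or matrix $N$, consider the condition
\begin{equation}\label{eq:H}
|N(p,i\omega)^{-1}|\le C,\qquad
\big|N(p,i\omega)^{-1}\,\partial_p^\alpha\partial_\omega^\beta N(p,i\omega)\big|\le C_{\alpha\beta}\jb\omega^{|\alpha|-\beta}
\tag{H}
\end{equation}
for all real $\omega$, all multi-indices $\alpha$ and all $\beta\ge0$. This is the endpoint case, of type $(1,1)$, excluded from H\"ormander's hypoellipticity condition \cite{hormander}. Slowness of the reference will make up for the lack of decay at this endpoint.

For polynomials with only real roots, derivative bounds of this kind belong to the theory of Bronshtein \cite{bronshtein}. The last step of the following proof adapts Rellich's Puiseux argument; both are described in \cite{parusinski}.

\begin{lemma}\label{lem:roots}
Let $z$ be scalar and $p_0\in\cE$. If $N(p_0,i\omega)\ne0$ for all real $\omega$ and $\zeta(p_0)>\zeta_{d(p_0)}$, then \eqref{eq:H} holds uniformly for $p$ near $p_0$.
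\end{lemma}

\begin{proof}
We reduce the claim to a comparison of two scales, and then show by rescaling that its failure produces a poorly damped zero. Write $d=d(p_0)$.

\emph{Step 1: reduction.} If $s$ has damping ratio at least $c_0>0$, then $|i\omega-s|\ge c_0\max(|\omega|,|s|)$. Hence a polynomial of degree at most $n$ whose roots all have this property satisfies
\begin{equation}\label{eq:lower}
\Big|\sum_j a_j(i\omega)^j\Big|\ge(c_0/2)^n\max_j|a_j||\omega|^j .
\end{equation}
By hypothesis this applies to $N(p,\cdot)$ for $p$ near $p_0$, with one $c_0$. The term $j=0$ gives the first part of \eqref{eq:H}, and therefore also the second part for $|\omega|\le1$.

Put $Q(p,\lambda)=\lambda^nN(p,1/\lambda)=\sum_{k=0}^n c_k(p)\lambda^k$. Then $c_n(p_0)\ne0$ and $c_d(p_0)\ne0$. For $0<h\le1$ define
\[
\mu_j(p,h)=\max_{k,\ |\alpha|=j}|\partial^\alpha c_k(p)|\,h^k,\qquad
\rho(p,h)=\min_{1\le j\le n}\big(\mu_0/\mu_j\big)^{1/j}\in(0,\infty].
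\]
With $h=1/|\omega|$ we have $|N|\ge c|\omega|^n\mu_0$ and $|\partial_p^\alpha\partial_\omega^\beta N|\le C|\omega|^{n-\beta}\mu_{|\alpha|}$. It suffices to prove $h^j\mu_j\le C_j\mu_0$ for all $j$. For $j>n$ this follows from $\mu_0\ge ch^n$. It remains to bound $h/\rho(p,h)$ for $p$ near $p_0$.

\emph{Step 2: choice of scale.} Suppose that there are $p_i\to p_0$ with $\sup_h h/\rho(p_i,h)\to\infty$. Regard $\log\mu_0(p_i,h)$ and $g_i=\log(h/\rho(p_i,h))$ as functions of $-\log h\ge0$. They are continuous and piecewise affine. The number of pieces is bounded in terms of $n$, and the slopes lie in a fixed finite set of rationals.

At $h=1$ we have $g_i\le C$, while $g_i$ attains values $G_i\to\infty$. Consider an interval on which $g_i$ rises from $G_i/2$ to $G_i$ without going below $G_i/2$. It contains a subinterval on which both functions are affine and $g_i$ rises by at least $cG_i$. This subinterval has positive slope, and its length tends to infinity.

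Let $h_i$ correspond to its midpoint and put $\rho_i=\rho(p_i,h_i)$. Then $h_i\to0$ and $\rho_i/h_i\to0$. Along a subsequence there are an integer $k_0$ and a rational $\gamma>1$ such that, for each fixed $\theta>0$ and all large $i$,
\begin{equation}\label{eq:scale}
\mu_0(p_i,\theta h_i)=\theta^{k_0}\mu_0(p_i,h_i),\qquad \rho(p_i,\theta h_i)=\theta^\gamma\rho_i .
\end{equation}
Moreover $k_0\le d$, since $c_d(p_0)\ne0$ and $h_i\to0$.

\emph{Step 3: the limit polynomial.} By Taylor's formula,
\[
Q_i(q,\lambda):=\frac{Q(p_i+\rho_iq,h_i\lambda)}{\mu_0(p_i,h_i)}
=\sum_{|\alpha|\le n,\ k}c^i_{\alpha k}\frac{q^\alpha}{\alpha!}\lambda^k+O(\rho_i^{n+1}/h_i^n)
\]
on bounded sets, and the remainder tends to zero. The definition of $\rho$ and \eqref{eq:scale} give
\[
|c^i_{\alpha k}|\,\theta^{\gamma|\alpha|+k-k_0}\le1
\]
for each $\theta>0$ and large $i$. At $\theta=1$ equality holds for $(\alpha,k)=(0,k_0)$ and for some pair with $\alpha\ne0$. So a subsequence of $Q_i$ converges to a real polynomial $Q_\infty$ that contains $\pm\lambda^{k_0}$, depends on $q$, and has only monomials with $\gamma|\alpha|+k=k_0$.

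Write $\gamma=b/a$ in lowest terms, so that $b\ge2$. For a suitable real vector $v$,
\[
Q_\infty(tv,\lambda)=\lambda^{k_0}P(t^a/\lambda^b),
\]
where $P$ is a nonconstant real polynomial with $P(0)\ne0$ and $b\deg P\le d$. This is already a contradiction if $d\le1$.

\emph{Step 4: a poorly damped zero.} Let $P(\kappa)=0$. Since $a$ or $b$ is odd, every solution of $\lambda^{2b}=\kappa^{-2}$ is, up to sign, a root of $Q_\infty(v,\cdot)$ or of $Q_\infty(-v,\cdot)$. The arguments of these solutions are spaced by $\pi/b$. One of them therefore has damping ratio at most $\sin(\pi/(2b))\le1/\sqrt2$.

If $b=3$, this bound is $1/2$. If $b=2$ and $d\le3$, then $P$ is linear and $\kappa$ is real, so one solution is imaginary. In every case we obtain a nonzero root with damping ratio at most $\zeta_d$.

By Hurwitz's theorem it is a limit of roots $\lambda_i$ of $Q_i(\pm v,\cdot)$. The numbers $1/(h_i\lambda_i)$ are zeros at the points $p_i\pm\rho_iv\to p_0$. They tend to infinity and have the same damping ratios as $\lambda_i$. Hence $\zeta(p_0)\le\zeta_d$, a contradiction.
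\end{proof}

\subsection{Construction of the inverse}
In this subsection $z$ may be a vector. Assume that \eqref{eq:H} holds uniformly on a neighborhood of a compact neighborhood $K$ of $\cE$. After modifying $\Phi$ away from $K$, we may assume that it is globally defined and compactly supported.

Existence will be obtained by regularization, as in \cite{moser,rabinowitz}. The regularization is chosen to map the imaginary axis into itself, so that it preserves \eqref{eq:H}. For $0\le\nu\le1$ put
\[
\cJ_\nu\xi=(v_0,\dots,v_n,0),\qquad v_j=D^j(1-\nu D^2)^{n-j}\xi,
\]
where the final zero fills the $y$ arguments. Thus $\cJ_0\xi=(\xi,\dots,\xi^{(n)},0)$. The operator $\Phi'(p)\cJ_\nu$ has order at most $2n$ and symbol
\[
N_\nu(p,\omega)=(1+\nu\omega^2)^nN(p,i\tilde\omega),\qquad \tilde\omega=\frac{\omega}{1+\nu\omega^2}.
\]
Since $\nu\jb\omega^2\le1+\nu\omega^2$, each derivative of a power of $1+\nu\omega^2$ gains a factor $\jb\omega^{-1}$. Hence $|\partial_\omega^\beta\tilde\omega|\le C_\beta\jb{\tilde\omega}\jb\omega^{-\beta}$. As $\jb{\tilde\omega}\le\jb\omega$, the chain rule shows that $N_\nu$ satisfies \eqref{eq:H} uniformly in $\nu$.

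The next proof combines Schauder's freezing of coefficients with a pointwise form of Bony's paralinearization \cite{bony}.

\begin{lemma}[A priori estimate]\label{lem:apriori}
Let $\sigma>4n$ be non-integer and $M=\lceil\sigma\rceil$. There are $\eta,C_0>0$ such that
\begin{equation}\label{eq:apriori}
\norm\xi_\sigma\le C_0\norm{\Phi(p+\cJ_\nu\xi)-\Phi(p)}_\sigma
\end{equation}
whenever $0\le\nu\le1$, $p\in C^M(\R;K)$, $\norm{\dot p}_{M-1}\le\eta$ and $\norm\xi_\sigma\le\eta$.
\end{lemma}

\begin{proof}
Put $e=\Phi(p+\cJ_\nu\xi)-\Phi(p)$ and $X=\norm\xi_\sigma$. We may assume $\norm e_\sigma<\infty$. The constants below are independent of $\nu$ and of small $\eta$.

Choose a smooth even $\chi_0$ supported in $[-2,2]$ and equal to $1$ on $[-1,1]$. For $j\ge1$ put $\chi_j(\omega)=\chi_0(2^{-j}\omega)-\chi_0(2^{1-j}\omega)$, and let $\Delta_j$ be the Fourier multiplier with symbol $\chi_j$. We use the standard fact that, for non-integer $\sigma>0$, $\norm\xi_\sigma$ is equivalent to $\sup_{j\ge0}2^{j\sigma}\norm{\Delta_j\xi}_0$ \cite{bahouri}. By translation invariance it suffices to prove
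\begin{equation}\label{eq:block}
|\Delta_j\xi(0)|\le C\Lambda^{-\sigma}(\norm e_\sigma+\eta X),\qquad \Lambda=2^j,
\end{equation}
since the last term is absorbed when $\eta$ is small.

For $j\ge1$ let $\xi_0$ be the Taylor polynomial of $\xi$ at $0$ of degree $M-1$. For $j=0$ let $\xi_0=0$. Put $\xi_1=\xi-\xi_0$ and $q=p+\cJ_\nu\xi_0$. Then $\Delta_j\xi=\Delta_j\xi_1$. Write $g=\tilde O(B)$ if $|g(t)|\le CB(1+\Lambda|t|)^C$ for all $t$. We have
\begin{equation}\label{eq:taylor}
\xi_1^{(a)}=\tilde O(X\Lambda^{a-\sigma})\quad(0\le a\le2n),\qquad q^{(a)}=\tilde O(\eta)\quad(1\le a\le M).
\end{equation}
Also $q(0)$ is within $C\eta$ of $K$, so \eqref{eq:H} holds there. With $L=\Phi'(q(t))\cJ_\nu$, decompose
\begin{equation}\label{eq:split}
e=e_0+L\xi_1+e_1,\qquad e_0=\Phi(q)-\Phi(p),\qquad |e_1|\le C|\cJ_\nu\xi_1|^2 .
\end{equation}

For a smooth matrix function $b$ supported in $\operatorname{supp}\chi_j$, define
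\[
T_bg=\int\check b(t)g(t)\,dt,\qquad \check b(t)=\frac1{2\pi}\int e^{-i\omega t}b(\omega)\,d\omega .
\]
If $|\partial_\omega^\beta b|\le C_\beta A\Lambda^{-\beta}$ for all $\beta$, integration by parts gives $|\check b(t)|\le C'_\beta A\Lambda(1+\Lambda|t|)^{-\beta}$. In that case
\begin{equation}\label{eq:test}
g=\tilde O(B)\quad\Longrightarrow\quad|T_bg|\le CAB .
\end{equation}
For $j\ge1$, $T_b$ annihilates polynomials.

Take $b=\chi_jN_\nu(q(0),\cdot)^{-1}$. By \eqref{eq:H}, $\partial_\omega^\beta b$ is $N_\nu(q(0),\cdot)^{-1}$ multiplied on the left by a matrix of size $O(\Lambda^{-\beta})$. So \eqref{eq:test} holds with $A=1$. We apply $T_b$ to each term of \eqref{eq:split}.

\emph{The term $e$.} Subtracting its Taylor polynomial when $j\ge1$ gives $|T_be|\le C\Lambda^{-\sigma}\norm e_\sigma$.

\emph{The term $e_0$.} It vanishes for $j=0$. For $j\ge1$,
\[
e_0=\Big(\int_0^1\Phi'(p+\theta\cJ_\nu\xi_0)\,d\theta\Big)\cJ_\nu\xi_0 .
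\]
The last factor is a polynomial of degree less than $M$ with coefficients $O(X)$. In every term of $e_0^{(M)}$, at least one derivative therefore falls on the integral. Thus $e_0^{(M)}=\tilde O(\eta X)$, and subtracting a Taylor polynomial gives $|T_be_0|\le C\eta X\Lambda^{-M}$.

\emph{The term $e_1$.} By \eqref{eq:taylor} and $\sigma>4n$, $|T_be_1|\le CX^2\Lambda^{4n-2\sigma}\le C\eta X\Lambda^{-\sigma}$.

\emph{The term $L\xi_1$.} Expand the coefficients of $L$ at $t=0$:
\[
L=\sum_{a<2n}\frac{t^a}{a!}L_a+L_{\mathrm{rem}} .
\]
Here $L_a$ has constant coefficients and symbol $n_a(\omega)=\partial_t^aN_\nu(q(t),\omega)|_{t=0}$. The coefficients of $L_{\mathrm{rem}}$ are $\tilde O(\eta\Lambda^{-2n})$, so $|T_bL_{\mathrm{rem}}\xi_1|\le C\eta X\Lambda^{-\sigma}$. Furthermore,
\[
T_b(t^aL_a\xi_1)=T_{b_a}\xi_1,\qquad b_a=\big((-i\partial_\omega)^ab\big)\,n_a .
\]
For $a=0$ this equals $\Delta_j\xi(0)$. For $a\ge1$, the chain rule and \eqref{eq:H} give $|N_\nu^{-1}\partial_\omega^\beta n_a|\le C_\beta\eta\Lambda^{a-\beta}$ on $\operatorname{supp}\chi_j$. Hence $|\partial_\omega^\beta b_a|\le C_\beta\eta\Lambda^{-\beta}$, and \eqref{eq:test} gives $|T_{b_a}\xi_1|\le C\eta X\Lambda^{-\sigma}$.

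Together these estimates prove \eqref{eq:block}.
\end{proof}

\begin{lemma}[Existence]\label{lem:exist}
With $\sigma$ and $M$ as above, there are $\eta',C>0$ with the following property. If $p:\R\to K$ is smooth and $\norm{\dot p}_{M-1}+\norm{\Phi(p)}_M\le\eta'$, then $\Phi(p+\cJ_0\xi)=0$ has a solution with $\norm\xi_\sigma\le C\norm{\Phi(p)}_M$.
\end{lemma}

\begin{proof}
First let $p$ be periodic and $0<\nu\le1$. Since $N(\cdot,0)$ is invertible on $K$, the implicit function theorem gives a smooth $G$ such that
\[
\Phi\big(p+(v_0,\dots,v_n,0)\big)-\Phi(p)=e\quad\Longleftrightarrow\quad v_0=G(p,v_1,\dots,v_n,e)
\]
for small $(v,e)$, uniformly over $K$. Decrease $\eta$, independently of $\nu$, so that $\cJ_\nu\xi$ lies in this range when $\norm\xi_\sigma\le\eta$. On this ball of periodic $C^\sigma$ functions, and for small $\eta'$, the equation
\[
\Phi(p+\cJ_\nu\xi)-\Phi(p)=-\theta\,\Phi(p),\qquad 0\le\theta\le1,
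\]
is equivalent to
\[
\xi=\mathcal K_\theta(\xi):=(1-\nu D^2)^{-n}G\big(p,v_1,\dots,v_n,-\theta\Phi(p)\big).
\]
The functions $v_1,\dots,v_n$ involve at most $2n-1$ derivatives of $\xi$. Thus $\mathcal K_\theta$ is a $C^1$ map with bounded image in $C^{\sigma+1}$, and it defines a compact homotopy.

By Lemma \ref{lem:apriori}, every fixed point satisfies $\norm\xi_\sigma\le C_0\theta\norm{\Phi(p)}_\sigma<\eta$ if $\eta'$ is small. So there are no fixed points on the boundary, and $0$ is the only fixed point of $\mathcal K_0$.

This fixed point is nondegenerate. Indeed, a solution of $\xi=\mathcal K_0'(0)\xi$ is smooth and satisfies $\Phi'(p)\cJ_\nu\xi=0$. Applying \eqref{eq:apriori} to $h\xi$ gives $h\norm\xi_\sigma=O(h^2)$ as $h\downarrow0$, so $\xi=0$. The Leray--Schauder degree of $I-\mathcal K_0$ is therefore $\pm1$. By homotopy invariance \cite{deimling}, $\mathcal K_1$ has a fixed point $\xi_\nu$. Its bound is uniform in $\nu$, so a subsequence converges in $C^{2n}$, as $\nu\to0$, to the required solution.

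For general $p$, apply the periodic case to $p(T\sin(t/T))$ with $T\ge1$. These paths satisfy the hypotheses up to a constant independent of $T$, and they converge locally to $p$ as $T\to\infty$. The Arzel\`a--Ascoli theorem completes the proof.
\end{proof}

\begin{lemma}\label{lem:H}
If \eqref{eq:H} holds uniformly near $\cE$, then \eqref{eq:int} is stably invertible over $Y$.
\end{lemma}

\begin{proof}
Let $p[z,y]$ be the path of arguments of $\Phi$ defined by functions $z$ and $y$. Take $\sigma=k+\frac12$, $M=k+1$ and $r=M+n+\ell$. For small $\norm{\dot y}_r$, the path $p=p[z_*(y),y]$ lies in $K$ and satisfies $\norm{\dot p}_{M-1}+\norm{\Phi(p)}_M\le C\norm{\dot y}_r$. Lemma \ref{lem:exist} gives property 1 with $z=z_*(y)+\xi$.

Next let $(z,y)$ and $(\tilde z,\tilde y)$ be solutions obeying the bound in property 2, with $\eta_0$, $\varepsilon$ and $\norm{y-\tilde y}_r$ small. Apply Lemma \ref{lem:apriori} with $\nu=0$, $\sigma=4n+\frac12$, $p=p[\tilde z,y]$ and $\xi=z-\tilde z$. This gives
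\[
\norm{z-\tilde z}_{4n}\le C\norm{\Phi(p[\tilde z,\tilde y])-\Phi(p[\tilde z,y])}_{4n+1}\le C\norm{y-\tilde y}_r .
\]
The case $y=\tilde y$ is property 2. Property 3 also follows, since it is trivial when $\norm{y-\tilde y}_r$ is bounded below.
\end{proof}

\subsection{Tracking theorems}

\begin{theorem}\label{thm:main}
Let $z$ be scalar. Suppose that, at every rest point $p_0\in\cE$,
\[
N(p_0,i\omega)\neq0\ \text{ for all }\omega\in\R\qquad\text{and}\qquad\zeta(p_0)>\zeta_{d(p_0)} .
\]
Then \eqref{eq:int} is stably invertible over $Y$. The second condition holds automatically when $d(p_0)\le1$.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:roots} and compactness, \eqref{eq:H} holds uniformly near $\cE$. Lemma \ref{lem:H} gives the conclusion. The last assertion is Remark \ref{rem:one}.
\end{proof}

\begin{remark}
The ball and beam of \cite{hauser} has internal equation $B(y\dot z^2-g\sin z)-\ddot y=0$, where $y$ is the ball position, $z$ is the beam angle and $B,g>0$. Here $N=-Bg$ at rest and $d=1$. Every sufficiently slow motion of the ball in a bounded interval is therefore produced exactly by a small motion of the beam.
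\end{remark}

Now consider a smooth system
\begin{equation}\label{eq:sys}
\dot x=f(x,u),\qquad y=h(x),\qquad x\in\R^{n_x},\quad u,y\in\R^m,
\end{equation}
with $f(0,0)=0$ and $h(0)=0$. Let $r_i\ge1$ be such that $y_i,\dots,y_i^{(r_i-1)}$ are functions of $x$ alone near the origin. With derivatives taken at the origin, put
\[
n_z=n_x-\sum_i r_i,\qquad \Pi(s)=\det\begin{bmatrix}sI-f_x&-f_u\\ h_x&0\end{bmatrix}.
\]
The classical case of vector relative degree $(r_1,\dots,r_m)$ is $\deg\Pi=n_z$. The next theorem allows one zero to be missing.

\begin{theorem}\label{thm:mimo}
Suppose that $\Pi(i\omega)\ne0$ for all real $\omega$ and $\deg\Pi\ge n_z-1$. For every $k$ there are $r,\varepsilon,C$ such that each smooth $y$ with $\norm y_r\le\varepsilon$ is the output of a solution of \eqref{eq:sys} on $\R$ with $\norm x_k+\norm u_k\le C\norm y_r$.
\end{theorem}

\begin{proof}
The functions $y_i^{(j)}$, $j<r_i$, have independent differentials at the origin. Otherwise a nonzero polynomial row vector would annihilate the transfer matrix of the linearization, and $\Pi$ would vanish identically. Complete these functions to coordinates by $z\in\R^{n_z}$. For prescribed $y$ there remain $n_z+m$ equations, those for $\dot z$ and for $y_i^{(r_i)}$, in the unknowns $(z,u)$. The determinant of their symbol at the origin is a nonzero multiple of $\Pi$, since the eliminated integrator chains form a unitriangular block.

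In particular, the derivative of these equations with respect to $u$ has rank $m$. Solve $m$ of them for $u$ and substitute in the others. If $n_z=0$ the proof is complete. Otherwise we obtain \eqref{eq:int} with $n=1$ and an $n_z\times n_z$ symbol $N(p,s)=N_0(p)+sN_1(p)$. By the Schur complement formula, $\det N(0,s)$ is a nonzero multiple of $\Pi(s)$.

At most one root of $\det N(p,\cdot)$ escapes as $p\to0$, and it is real. Thus \eqref{eq:lower}, applied in degree $n_z$, gives $|\det N(p,i\omega)|\ge c\jb\omega^{n_z-1}$ for small $p$. By Cramer's rule $N^{-1}$ is bounded. So is $i\omega N^{-1}N_1=I-N^{-1}N_0$. As $N$ is affine in $\omega$, these two bounds imply \eqref{eq:H}.

The implicit function theorem gives $z_*$ near a small ball $Y$, with $z_*(0)=0$. Lemma \ref{lem:H}, with at least $k+1$ derivatives of $z$, now gives the bounds on $x$ and $u$.
\end{proof}

\subsection{Controller structure}
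Let $(x_d,u_d)$ be the motion given by Theorem \ref{thm:mimo}, and suppose that $f_x+f_uK_x$ is Hurwitz at the origin for some gain $K_x$. The controller
\begin{equation}
u=u_d(t)+K_x\big(x-x_d(t)\big)
\end{equation}
gives the error dynamics $\dot x_e=(f_x+f_uK_x)x_e+O(\varepsilon|x_e|+|x_e|^2)$. For small $\varepsilon$, a quadratic Lyapunov function shows local exponential convergence of the tracking error to zero. The controller never divides by the singular input coefficient. There is no conflict with \cite{grizzle}, because $u_d$ depends on the future of the reference.

\section{Sharpness of the Thresholds}\label{sec:sharp}

For $d=2,3,4$, consider the polynomial control-affine system with state $(y_1,y_2,z,\dots,z^{(d-1)})$, output $(y_1,y_2)$ and equations
\begin{equation}\label{eq:ex}
\dot y_1=u_1,\qquad z^{(d)}=u_2,\qquad
\dot y_2=\begin{cases}z+y_1^4\dot z+y_1^2u_2,&d=2,\\ z+y_1u_2,&d=3,\\ z+y_1^2u_2,&d=4.\end{cases}
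\end{equation}
The linearization at the origin consists of two integrator chains and has no zeros. The last equation is the internal equation, and its symbols are
\[
1+y_1^4s+y_1^2s^2,\qquad 1+y_1s^3,\qquad 1+y_1^2s^4 .
\]
For small $y_1\ne0$, the least damping ratios are $|y_1|^3/2$, $1/2$ and $1/\sqrt2$. Thus $\zeta(0)=\zeta_d$, although no zero is ever imaginary. The last example also covers $d>4$, since $n$ is only an upper bound for the order of \eqref{eq:int}.

\begin{theorem}\label{thm:sharp}
For each system \eqref{eq:ex}, each $r$ and each $\varepsilon>0$, there is a smooth reference with $\norm y_r\le\varepsilon$ that is not the output of any solution on $\R$ with bounded state and locally bounded measurable input.
\end{theorem}

\begin{proof}
We compare the number of solutions that pass through the singularity with the number of conditions for boundedness. Let $\chi$ be smooth and odd, positive for $t>0$, equal to $t$ near $0$ and equal to $1$ for $t\ge1$. Take $y_1=\mu\chi$ with $0<\mu<1$ small. Let $V$ be the space of solutions on $\R$ of the internal equation with $y_2=0$ for which $z^{(d)}$ is locally bounded. The equation is regular for $t\ne0$, so an element of $V$ is determined by its germ at $0$.

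For $d=2$ the equation forces $z=O(t^2)$. The origin is a regular singular point whose exponents solve $\mu^2\alpha(\alpha-1)+1=0$. They are non-real with real part $1/2$, so no nonzero solution is $O(t^2)$ on either side of $0$. Hence $V=0$.

For $d=3$ the equation forces $z(0)=0$, and for $d=4$ it forces $z(0)=\dot z(0)=0$. If the two remaining derivatives of order less than $d$ also vanish at $0$, then for small $h$
\[
\sup_{|t|\le h}|z^{(d)}|\le Ch^2\sup_{|t|\le h}|z^{(d)}|,
\]
with essential suprema, so $z=0$. Hence $\dim V\le2$ in both cases.

On $t\ge1$ and on $t\le-1$ the coefficients are constant and the zeros are simple. Count the modes that grow as $t\to\infty$ on the first half-line and as $t\to-\infty$ on the second. There are $0+2$ for $d=2$, and $2+2$ for $d=3,4$. In each case their number $n_g$ exceeds $\dim V$.

Let $y_2$ be smooth with compact support in $|t|>1$, and let $z_0$ be the solution that vanishes on $[-1,1]$. Every solution belongs to $z_0+V$. By variation of constants, the coefficient of a mode $e^{st}$ in $z_0$ beyond the support is a nonzero multiple of $\int e^{-st}y_2\,dt$, taken over the corresponding half-line. Distinct exponentials are independent. Therefore the linear map from $y_2$ to the $n_g$ real coefficients of the growing modes is onto.

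Adding an element of $V$ can cancel these coefficients only when $y_2$ lies in a proper linear subspace. Choose $y_2$ outside this subspace and scale it to be small.
\end{proof}

\section{Swiveling Biplane-Quadrotor}\label{sec:vehicle}

This section uses the notation of \cite{raj}. In particular, $\omega$ is now an angular velocity and $M$ is a moment.

\subsection{Vehicle dynamics}
Let $R$ be the attitude of the frame midway between the wings. Its first axis $e_X$ is along the rod, and the swivel angle is $2\delta$. The rotational model of \cite{raj} is $\dot R=R\hat\omega$ and
\begin{equation}\label{eq:rot}
\tfrac{d}{dt}\big(J(\delta)\omega\big)+\omega\times J(\delta)\omega=(2\tau_m,\ 2lT_\Delta\cos\delta,\ -2lT_m\sin\delta),
\end{equation}
together with an equation in which the input $\tau_\Delta$ assigns $\ddot\delta$ freely. The other inputs are $\tau_m$, $T_m$ and $T_\Delta$. With $J_\Delta=J_{zz}-J_{yy}$, the diagonal matrix $J(\delta)$ has entries
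\[
J_x=2J_{xx},\qquad J_y=2J_{yy}+2J_\Delta\sin^2\delta,\qquad J_z=2J_{zz}-2J_\Delta\sin^2\delta .
\]
The wing thrusts $T_m\pm T_\Delta$ act along $-R(0,\pm\sin\delta,\cos\delta)$. Without aerodynamic forces, the center of mass therefore obeys
\begin{equation}\label{eq:trans}
m\ddot x=mge_3-R\,(0,\ 2T_\Delta\sin\delta,\ 2T_m\cos\delta),
\end{equation}
where $e_3$ points down. The output is $y=(x,\psi)$, where the heading $\psi$ is the azimuth of $e_X$.

By \eqref{eq:trans}, $e_X$ is orthogonal to $ge_3-\ddot x$, so a small reference determines $e_X$. Let $R_d$ be the rotation with first column $e_X$ and third column along $ge_3-\ddot x$. Put $\dot R_d=R_d\hat\Omega$ and $F=lm|ge_3-\ddot x|$. Every tracking motion has $R=R_d\exp(\phi\hat e_1)$ for a roll angle $\phi$, and
\[
\omega=(\Omega_x+\dot\phi,\ \Omega_y\cos\phi+\Omega_z\sin\phi,\ \Omega_z\cos\phi-\Omega_y\sin\phi).
\]
Eliminating the inputs from \eqref{eq:rot} and \eqref{eq:trans} leaves the internal equations
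\begin{equation}\label{eq:veh}
F\sin\phi-M_y\tan\delta=0,\qquad F\cos\phi\tan\delta+M_z=0,
\end{equation}
where $M_y$ and $M_z$ are components of the left side of \eqref{eq:rot}:
\begin{align*}
M_y&=J_y(\dot\Omega_y\cos\phi+\dot\Omega_z\sin\phi)+(J_x-J_z)\Omega_x\omega_z+(J_x+J_y-J_z)\omega_z\dot\phi+2J_\Delta\sin(2\delta)\,\omega_y\dot\delta,\\
M_z&=J_z(\dot\Omega_z\cos\phi-\dot\Omega_y\sin\phi)+(J_y-J_x)\Omega_x\omega_y-(J_x+J_z-J_y)\omega_y\dot\phi-2J_\Delta\sin(2\delta)\,\omega_z\dot\delta .
\end{align*}
Conversely, a small $C^2$ solution of \eqref{eq:veh} determines all four inputs.

\subsection{Position tracking}
The hypothesis $|J_\Delta|<J_{xx}$ below consists of two strict triangle inequalities for the inertias. They hold for every wing whose mass does not lie in a plane.

\begin{theorem}\label{thm:vehicle}
Assume $|J_{zz}-J_{yy}|<J_{xx}$.
\begin{enumerate}
\item If $J_{yy}=J_{zz}$, then for every $k\ge2$ there are $r,\varepsilon,C$ such that each smooth reference with $\norm y_r\le\varepsilon$ is tracked exactly on $\R$ with $\norm\phi_k+\norm\delta_k\le C\norm y_r$.
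\item If $J_{yy}\ne J_{zz}$, there is $\eta>0$ with the following property. For every $r$, there are smooth compactly supported references with $\norm y_r$ arbitrarily small that are not tracked on $[-1,1]$ by any motion with $|\phi|+|\delta|+|\dot\phi|+|\dot\delta|\le\eta$, whatever locally integrable inputs are used.
\end{enumerate}
\end{theorem}

\begin{proof}
If $J_\Delta=0$, then $M_y$ and $M_z$ do not involve $\delta$ or $\dot\delta$. The second equation of \eqref{eq:veh} gives $\delta$, and the first becomes
\[
F^2\sin\phi\cos\phi+M_yM_z=0 .
\]
This is a scalar equation of first order in $\phi$, with $N=(lmg)^2$ at rest. Thus $d=1$, and Theorem \ref{thm:main} proves the first part.

For the second part we make two fast zeros cross the imaginary axis. We then show that a reference and a slight perturbation of it cannot both be tracked.

\emph{Step 1: the references.} Choose units with $lmg=1$. Let $a(t)$ and $b(t)$ be polynomials to be fixed below. On $[-2,2]$ prescribe
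\[
\Omega=(0,\varepsilon a,\varepsilon b),\qquad F=1+\kappa(t).
\]
Integrate $\dot R_d=R_d\hat\Omega$ and $\ddot x=ge_3-gFR_de_3$ from $R_d(0)=I$ and $x(0)=\dot x(0)=0$. Multiply the resulting output by a fixed cutoff supported in $(-2,2)$ and equal to $1$ near $[-1,1]$. We use
\[
\kappa=0\qquad\text{and}\qquad\kappa(t)=\varepsilon^{2r+1}\kappa_0\big(t/(c_1\varepsilon^2)\big),
\]
where $\kappa_0\ge0$ is a nonzero smooth function supported in $[0,1]$ and $c_1>0$ is a small fixed constant. Both references have $\norm y_r=O(\varepsilon)$. Suppose that both are tracked within the bound $\eta\le1/2$.

\emph{Step 2: rescaling.} Since $M_y$ and $M_z$ are $O(\varepsilon)$, \eqref{eq:veh} gives $\delta=O(\varepsilon)$ and $\phi=O(\varepsilon^2)$. Thus $Z=(\phi/\varepsilon^2,\delta/\varepsilon)$ is bounded independently of $\varepsilon$ and $\eta$, and $W=\varepsilon^2\dot Z=(\dot\phi,\varepsilon\dot\delta)$ satisfies $|W|\le\eta$.

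Divide the two equations \eqref{eq:veh} by $\varepsilon^2$ and $\varepsilon$. The result is $G(t,Z,W,\kappa,\varepsilon)=0$, where $G$ is smooth also at $\varepsilon=0$. There it equals
\begin{align*}
G_1&=(1+\kappa)Z_1-Z_2\big(2J_{yy}\dot a+k_1bW_1+4J_\Delta aZ_2W_2\big),\\
G_2&=(1+\kappa)Z_2+2J_{zz}\dot b-k_2aW_1-4J_\Delta bZ_2W_2,
\end{align*}
with $k_1=2(J_{xx}-J_\Delta)>0$ and $k_2=2(J_{xx}+J_\Delta)>0$. Consequently
\begin{equation}\label{eq:near}
Z=\bar Z(t)+O(\eta+\varepsilon),\qquad \bar Z_2=-2J_{zz}\dot b,\quad\bar Z_1=2J_{yy}\dot a\bar Z_2 .
\end{equation}

\emph{Step 3: the crossing.} At $(t,\bar Z,0,0,0)$,
\[
G_Z=\begin{bmatrix}1&-2J_{yy}\dot a\\0&1\end{bmatrix},\qquad
G_W=-\begin{bmatrix}k_1b\bar Z_2&4J_\Delta a\bar Z_2^2\\k_2a&4J_\Delta b\bar Z_2\end{bmatrix}.
\]
Hence $\det(G_Z+sG_W)=1-P_1s+P_2s^2$, where
\[
P_1=(k_1+4J_\Delta)b\bar Z_2+2k_2J_{yy}a\dot a,\qquad P_2=4J_\Delta\bar Z_2^2\,(k_1b^2-k_2a^2).
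\]
Take $a(0)=1$ and $b=b_0+t$, with $b_0$ large if $J_\Delta>0$ and $b_0=0$ if $J_\Delta<0$. Then $\bar Z_2\neq0$ and $P_2(0)>0$. Choose $\dot a(0)$ and $\ddot a(0)$ so that $P_1(0)=0$ and $\dot P_1(0)=1$. On some interval $[-\tau,\tau]\subset[-1,1]$ we then have $P_1^2<4P_2$, and $P_1$ has the sign of $t$.

On this interval $\det G_W=P_2>0$. By \eqref{eq:near} and the implicit function theorem, for small $\eta$ and $\varepsilon$ both motions solve one smooth equation
\[
\varepsilon^2\dot Z=V(t,Z,\kappa,\varepsilon).
\]
Along $(t,\bar Z,0,0)$, the matrix $V_Z=-G_W^{-1}G_Z$ has eigenvalues $\alpha\pm i\beta$ with $\alpha=P_1/(2P_2)$ and $\beta>0$. Also $V_\kappa=-G_W^{-1}\bar Z\ne0$.

\emph{Step 4: the contradiction.} Let $S(t)$ be a smooth real basis that puts $V_Z$ in real normal form. Let $E$ be $S^{-1}$ times the difference of the two solutions. The mean value formula gives
\begin{equation}\label{eq:E}
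\varepsilon^2\dot E=\left(\begin{bmatrix}\alpha&-\beta\\ \beta&\alpha\end{bmatrix}+O(\eta+\varepsilon)\right)E+\kappa(t)\big(v+O(\eta+\varepsilon)\big),
\end{equation}
where $v\ne0$ is the value of $S^{-1}V_\kappa$ at $t=0$. Outside $[0,c_1\varepsilon^2]$ this implies
\[
\varepsilon^2\tfrac d{dt}|E|^2=2\big(\alpha+O(\eta+\varepsilon)\big)|E|^2 .
\]
Now $E$ is bounded and $\int_{-\tau}^0\alpha\,dt<0<\int_0^\tau\alpha\,dt$. Integrate forward from $-\tau$ and backward from $\tau$. For $\eta$ small, independently of $r$, and all small $\varepsilon$, we obtain
\[
|E(0)|+|E(c_1\varepsilon^2)|\le Ce^{-c/\varepsilon^2}.
\]
On $[0,c_1\varepsilon^2]$ the transition matrices of \eqref{eq:E} are $I+O(c_1)$. For small $c_1$ and $\eta$, variation of constants therefore gives
\[
|E(c_1\varepsilon^2)|\ge\frac{|v|}{2\varepsilon^2}\int\kappa\,dt-2|E(0)|\ge c\,\varepsilon^{2r+1}-2|E(0)| .
\]
The two estimates are incompatible for small $\varepsilon$. Hence at least one of the two references is not tracked.
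\end{proof}

\subsection{Discussion}
Raj et al.\ suggest a small value of $J_{zz}-J_{yy}$ as a design goal. Theorem \ref{thm:vehicle} shows that equality is the exact condition for tracking all small position and heading references near hover. Their prototype has $(J_{xx},J_{yy},J_{zz})=(1.111,1.36,2.275)\times10^{-2}\ \mathrm{kg\,m^2}$ and falls in the second case, whereas a vehicle with $J_{yy}=J_{zz}$ falls in the first. The obstruction concerns exact tracking in the rigid-body model. It does not rule out accurate approximate tracking, and it does not concern the attitude output used in \cite{raj}.

\section{Conclusion and Future work}
Stable inversion does not require a relative degree. For a scalar internal equation with no imaginary zeros at rest, slow references known in advance can be tracked exactly if the escaping zeros are sufficiently damped. The sharp thresholds are $0$, $1/2$ and $1/\sqrt2$, and a single escaping zero needs no condition. For small references the last statement also holds for square multi-input systems.

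The thresholds are optimal as uniform sufficient conditions, but we do not claim that every system below them fails to track. A characterization of individual systems remains open. So does a geometric test for \eqref{eq:H} when the internal variable is a vector and several zeros escape.

\end{document}
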